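# Long-Patch, Wide-Pooling Compression with Wasserstein Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein distortion has two length scales: the size of the patch on which a feature is computed, and the width over which features are pooled. We ask how many bits pooling saves when both are large. Consider a stationary ergodic finite-alphabet source whose features are its overlapping length-$m$ patches, compared under an additive cost, with pooling width $e^{\rho m+o(m)}$. We determine the limiting distortion-rate function at every positive rate. It is attained by time sharing between a classical code and a texture code of vanishing rate, and above a critical rate pooling saves nothing. For disjoint patches, in contrast, pooling is worth exactly $\rho$ nats per sample. The result for overlapping patches extends to real-valued sources of finite variance under squared error.

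## I. Introduction

Classical rate-distortion theory compares a source with its reconstruction sample by sample. Realism constraints compare their distributions instead [3], [4]. *Wasserstein distortion* [1] combines the two. It computes local features, pools them over a region of width $\sigma$ around each location, and charges the cost of transporting one pooled distribution to the other. It has since been used in practical image compression [5].

Qiu and Wagner [2] showed that, for fixed features, Wasserstein distortion tends to a fidelity measure as $\sigma\to0$ and to a realism measure as $\sigma\to\infty$. They also gave the first coding theorems, for i.i.d. finite-alphabet sources whose only feature is the sample itself. In that setting, rate and distortion can vanish together as $\sigma$ grows.

The features used in practice, such as filter responses and network activations, depend on large overlapping patches. This suggests a question: *how wide must the pooling be, relative to the patch length $m$, before it saves bits, and how many does it save?* We take the feature to be the patch itself. Under squared error, this is equivalent to using any orthonormal bank of $m$ filters of length $m$.

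There is a natural guess. Let $F$ be the classical distortion-rate function and let $\sigma\approx e^{\rho m}$. A source patch may be matched to any of about $\sigma$ reconstruction patches, and the match is never transmitted. So rate $R$ should yield distortion $F(R+\rho)$.

We prove that this is correct for disjoint patches. For overlapping patches, the answer is instead the lower convex envelope of $F$ and the single point $(0,F(\rho))$. It is optimal to code one portion of the source classically and to replace the rest by a texture with the right patch counts. No scheme that blends fidelity and realism, for instance by stitching shuffled pieces together as in image quilting [6], does better in the limit. Both results hold for every stationary ergodic finite-alphabet source and every additive cost.

The scale $m\asymp\log\sigma$ is familiar from the estimation of block distributions by Ornstein and Weiss [7] and Marton and Shields [8], and from approximate pattern matching [9]. Those results explain the point $(0,F(\rho))$, but they do not involve a rate-limited reconstruction designed to contain the matching patches. The disjoint case is close to the coding of unordered data studied by Varshney and Goyal [10]. Our texture code adapts the permutation scheme of [2] and the idea of simulating a texture from its type [11].

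The main contribution is the converse for overlapping patches, for which we know of no precedent. It borrows three tools:

- conditioning on a sparse random sample, as in pinning arguments [12];
- the second-moment calculation for a planted set, as in [13];
- a special case of Pollard's addition theorem [14].

We prove the versions that we need.

Section II defines the problem and Section III states the results. Section IV proves the main theorem and its real-valued extension. The remaining proofs are in the Appendix.

## II. Wasserstein Distortion with Patch Features

Logarithms are natural. Let $\mathbf X=\{X_n\}_{n=-\infty}^\infty$ be stationary and ergodic over a finite alphabet $\mathcal X$, with entropy rate $h$. Write $H_\ell=H(X_1^\ell)$, so that $\ell h\le H_\ell=\ell h+o(\ell)$.

Let $\hat{\mathcal X}$ be a finite reconstruction alphabet and $c:\mathcal X\times\hat{\mathcal X}\to[0,1]$ a cost. For words of length $\ell$, put
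$$c_\ell(z,\hat z)=\frac1\ell\sum_{i=1}^{\ell}c(z_i,\hat z_i).$$

The features are the patches $Z_n=X_n^{n+m-1}$ and $\hat Z_n=\hat X_n^{n+m-1}$. As in [2], the pooling PMF is two-sided geometric:
$$q_\sigma(j)=\frac{e^{1/\sigma}-1}{e^{1/\sigma}+1}\,e^{-|j|/\sigma}.$$
We use only two of its properties. For integers $t\ge0$,
$$\sum_j|q_\sigma(j+1)-q_\sigma(j)|\le\frac1\sigma,\qquad \sum_{|j|>t}q_\sigma(j)\le e^{-t/\sigma}.\tag{1}$$

The distortion at $n$ is the optimal transport cost between the pooled measures $\sum_jq_\sigma(j)\delta_{Z_{n+j}}$ and $\sum_jq_\sigma(j)\delta_{\hat Z_{n+j}}$. Equivalently,
$$D_n=\inf_\gamma\sum_{j,j'}\gamma(j,j')\,c_m(Z_{n+j},\hat Z_{n+j'}),\tag{2}$$
where $\gamma$ ranges over the couplings of $q_\sigma$ with itself. This is the distortion of [1], [2] with $d^p=c_m$.

**Definition II.1.** An $(N,R)$-code is a map $\mathcal X^N\to\hat{\mathcal X}^N$ taking at most $e^{NR}$ values. It is applied to consecutive blocks of $\mathbf X$ to produce $\hat{\mathbf X}$, and its distortion is $\frac1N\sum_{n=1}^N\mathbb E[D_n]$. Let $\Delta_{m,\sigma}(R)$ be the infimum of this distortion over all $N$ and all $(N,R)$-codes.

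**Definition II.2.** The classical distortion-rate function is
$$F(r)=\inf_\ell\ \inf\left\{\mathbb E[c_\ell(X_1^\ell,\hat X_1^\ell)]: I(X_1^\ell;\hat X_1^\ell)\le\ell r\right\}$$
for $r>0$, with $F(0)=F(0+)$.

The function $F$ is convex, nonincreasing and continuous. The source coding theorem [15, Sec. 9.8] states that, for $r,\epsilon>0$ and all large $\ell$, some $(\ell,r)$-code has expected cost $c_\ell$ at most $F(r)+\epsilon$.

## III. Fidelity and Realism for Long Patches

Throughout, $R>0$ is fixed, $m\to\infty$, and $\sigma=\sigma_m$ satisfies
$$\frac{\log\sigma}{m}\to\rho\in(0,\infty).$$

**Theorem III.1.** *For every stationary ergodic finite-alphabet source and every cost $c$,*
$$\lim_{m\to\infty}\Delta_{m,\sigma}(R)=F_\rho(R):=\inf_{r\ge R}\left\{\frac Rr F(r)+\Big(1-\frac Rr\Big)F(\rho)\right\}.\tag{3}$$
*The limit is the same if codes may use private or common randomness.*

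The infimum has a simple description. If $F(\rho)=\inf F$, then $F_\rho$ is constant and equal to $F(\rho)$. Otherwise $(F(\rho)-F(r))/r$ attains a maximum $\mu_c>0$ at some $r_c>\rho$. The line $F(\rho)-\mu_cr$ then supports $F$ at $r_c$, and
$$F_\rho(R)=\begin{cases}F(\rho)-\mu_cR,&R\le r_c,\\ F(R),&R\ge r_c.\end{cases}\tag{4}$$

The first case is immediate from (3). For the second, a line supporting $F$ at $R>r_c$ is no steeper than the line at $r_c$ and lies below it at $r_c$, so its intercept is at most $F(\rho)$. It therefore lies below every chord in (3).

In all cases there are $a$ and $\mu\ge0$ such that
$$a\le F(\rho),\qquad a-\mu r\le F(r)\ \text{ for all } r\ge0,\qquad a-\mu R=F_\rho(R).\tag{5}$$

**Corollary.** *Equation (3) also holds for every real-valued stationary ergodic source of finite variance, with $\hat{\mathcal X}=\mathbb R$ and $c(x,\hat x)=(x-\hat x)^2$.*

For the i.i.d. standard Gaussian source, $F(r)=e^{-2r}$, and the critical rate solves
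$$r_c-\tfrac12\log(1+2r_c)=\rho.$$
At one bit per sample and $\sigma=2^{0.37m}$, the limiting distortion is still the classical value $1/4$. By the next result, it is the overlap between patches that limits the benefit of pooling.

**Theorem III.2.** *In the setting of Theorem III.1, use instead the disjoint patches $Z_n=X_{(n-1)m+1}^{nm}$. Take block lengths divisible by $m$, and average $\mathbb E[D_n]$ over the patches of a block. Then the optimal distortion tends to $F(R+\rho)$.*

The analysis in [2] reduces to the total variation distance between pooled measures. For overlapping patches, that choice gives an all-or-nothing law.

**Theorem III.3.** *In the setting of Theorem III.1, let $\hat{\mathcal X}=\mathcal X$ and replace $c_m(z,\hat z)$ in (2) by $\mathbf 1\{z\ne\hat z\}$. Then the optimal distortion tends to $(1-R/h)^+$ if $\rho<h$, and to $0$ if $\rho>h$.*

Theorems III.2 and III.3 are proved in the Appendix.

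## IV. Long-Patch Analysis

### A. Achievability – Two Schemes

**Lemma IV.1.** *Let $\pi$ permute the indices within each block of an $(N,R)$-code. It may depend on the source, through the same rule in every block. Then the distortion of the code is at most*
$$\frac1N\sum_{j=1}^N\mathbb E[c_m(Z_j,\hat Z_{\pi(j)})]+\frac N\sigma .$$
*The last term can be dropped if $\pi$ is the identity.*

*Proof.* To bound $D_n$, put mass $\min\{q_\sigma(j-n),q_\sigma(\pi(j)-n)\}$ on the pair of positions $(j,\pi(j))$. For each $j$, the two masses differ by at most the variation of $q_\sigma(\cdot-n)$ over the block containing $j$. By (1), the unassigned mass is at most $N/\sigma$, and we couple it arbitrarily. Now take expectations and average over $n=1,\dots,N$, using that $\mathbb E[c_m(Z_j,\hat Z_{\pi(j)})]$ is $N$-periodic in $j$. ∎

**Theorem IV.2.** $\limsup_m\Delta_{m,\sigma}(R)\le F_\rho(R)$.

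*Proof.* Fix $r\ge R$, $0<\theta<R/r$, $0<r_0<\rho$ and $\epsilon>0$. Choose classical codes of a common length $\ell$ and of rates $r$ and $r_0$, with costs at most $F(r)+\epsilon$ and $F(r_0)+\epsilon$.

Let $N=\ell\lfloor\sigma/(m\ell)\rfloor$. Split each block into a head of length $\ell\lfloor\theta N/\ell\rfloor$ and a tail. Quantize the head with the first code and the tail with the second, and call the result $\tilde{\mathbf X}$.

*1) Classical scheme.* The quantized head is transmitted and reproduced exactly. This takes at most $\theta Nr$ nats.

*2) Texture scheme.* For the quantized tail, transmit only the number of occurrences of each length-$m$ word. The decoder outputs a fixed string with these counts.

A patch of the tail is determined by its offset modulo $\ell$ and by at most $m/\ell+2$ codewords. Hence at most $G=\ell e^{(m+2\ell)r_0}$ words can occur. Since $r_0<\rho$, the counts take at most $G\log(N+1)=o(N)$ nats.

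The total rate is therefore below $R$ for large $m$. Matching equal patches within the tail gives a permutation with $\hat Z_{\pi(j)}=\tilde Z_j$, except for at most $2m$ patches per block that cross a boundary. By Lemma IV.1, the distortion is at most
$$\frac1N\sum_{j=1}^N\mathbb E[c(X_j,\tilde X_j)]+\frac{2m}N+\frac N\sigma\le\theta F(r)+(1-\theta)F(r_0)+\epsilon+o(1).$$
Let $\epsilon\to0$, $r_0\to\rho$ and $\theta\to R/r$. ∎

### B. Converse – Lower Bound

Given a code, shift its block boundaries by an independent uniform offset. Then $(\mathbf X,\hat{\mathbf X})$ is jointly stationary, the distortion equals $\mathbb E[D_0]$, and
$$\limsup_{t\to\infty}\frac1tI(X_1^t;\hat X_1^t)\le R.\tag{6}$$
Indeed, given the offset and any randomness available to the decoder, $\hat X_1^t$ takes at most $e^{(t+2N)R}$ values. The following result therefore completes the proof of Theorem III.1.

**Theorem IV.3.** *For each $m$, let $(\mathbf X,\hat{\mathbf X})$ be jointly stationary and satisfy (6). Then $\liminf_m\mathbb E[D_0]\ge F_\rho(R)$.*

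The proof looks at a short stretch of the source and at the reconstruction patches that best match it. We group these patches into clusters, each of which can be located in the reconstruction with about $\rho m$ nats. We show that the information carried by the clusters in excess of $\rho m$ adds up. We then show that the loss at the boundary of a cluster uses up its $\rho m$ free nats.

#### 1) Reduction to a short stretch

Fix integers $b,k\ge2$, and set
$$s=\lfloor m/b\rfloor,\qquad L=k+b-1,\qquad K=\lceil m\sigma\rceil .$$
Note that $\log K=\rho m+o(m)$. Let $U$ be uniform on $\{1,\dots,K\}$ and independent of both processes. Define
$$V=X_U^{U+Ls-1},\qquad M=(\hat Z_j)_{-2K\le j\le4K}.$$

Divide $V$ into *cells* $V_1,\dots,V_L$ of length $s$. For $i\in[k]=\{1,\dots,k\}$, the patch $S_i=Z_{U+(i-1)s}$ begins with the cells $V_i,\dots,V_{i+b-1}$. Let $B_i$ be a patch in $M$ that minimizes $c_m(S_i,\cdot)$, with ties broken by a fixed rule.

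**Lemma IV.4.** *For large $m$,*
$$\mathbb E[c_m(S_i,B_i)]\le\mathbb E[D_0]+2e^{-m},\tag{7}$$
$$I(V;M)\le LsR+o(m).\tag{8}$$
*Moreover, if $(\mathbf X,A)$ is independent of $U$ and $H(A)=o(K)$, then*
$$I(V;A)=o(m).\tag{9}$$

*Proof.* Let $e_j=\min_{|j'-j|\le2K}c_m(Z_j,\hat Z_{j'})$. By (1), every coupling in (2) gives mass at least $1-2e^{-m}$ to $\{|j|,|j'|\le K\}$. Thus
$$D_0\ge\sum_jq_\sigma(j)e_j-2e^{-m}.$$
By stationarity, $\mathbb E[e_j]\le\mathbb E[D_0]+2e^{-m}$ for all $j$. Since $S_i$ starts in $[1,2K]$, (7) follows.

Put $\ell=Ls$. Let $Q$ be an interval of length $\ell$ and $Q'$ any finite interval. The translates of $Q\cup Q'$ by $\ell,2\ell,\dots,t\ell$ lie in an interval $Q_t$ of length $t\ell+O(1)$. Stationarity and subadditivity give
$$tH(X_Q|\hat X_{Q'})\ge t\ell h-I(X_{Q_t};\hat X_{Q_t}).$$
Letting $t\to\infty$ and using (6),
$$I(X_Q;\hat X_{Q'})\le\ell R+H_\ell-\ell h.\tag{10}$$
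Since $V$ is independent of $U$, we have $I(V;M)\le I(V;M|U)$, and (8) follows.

Similarly, $I(V;A)\le\frac1K\sum_{u=1}^KI(X_u^{u+\ell-1};A)$. Group the terms by $u$ modulo $\ell$. A group of $t$ terms involves adjacent blocks, so its sum is at most $t(H_\ell-\ell h)+H(A)$. Hence
$$I(V;A)\le H_\ell-\ell h+\ell H(A)/K=o(m).\qquad∎$$

#### 2) Clusters

For nonempty $C\subseteq[k]$, write $B_C=(B_i)_{i\in C}$. An *entry* is a pair $(C,z)$ with $z\in(\hat{\mathcal X}^m)^C$, and $C$ is its *label*. Let $\mathcal L$ be the set of entries that satisfy
$$\mathbb P(B_C=z\mid M)\ge\frac1{Km^{4|C|-3}}.\tag{11}$$
The set $\mathcal L$ is a function of $M$. It contains at most $Km^{4|C|-3}$ entries with label $C$.

Call $C$ a *cluster* if $(C,B_C)\in\mathcal L$. Let $\mathcal P$ be a partition of $[k]$ into as few clusters as possible, chosen by a fixed rule. Put $\mathcal P=*$ if there is no such partition.

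Given $M$, each $B_i$ takes at most $7K$ values, so $\{i\}$ fails to be a cluster with probability at most $7/m$. Hence $\mathbb P(\mathcal P=*)\le7k/m$. By minimality, *no union of two or more parts of $\mathcal P$ is a cluster.*

Fix $\eta>0$ and a partition $\mathsf P$ of $[k]$. Let $\mathcal E\subseteq\{\mathcal P=\mathsf P\}$ be an event determined by $(\mathbf X,\hat{\mathbf X},U)$, with $\mathbb P(\mathcal E)\ge\eta$. We write $\mathbb P',\mathbb E',H',I'$ for quantities computed conditionally on $\mathcal E$. Error terms may depend on $b,k,\eta$, but they are uniform in $\hat{\mathbf X}$ and $\mathcal E$.

**Lemma IV.5 (Additivity over clusters).**
$$I'(V;M)\ge\sum_{C\in\mathsf P}\big(I'(V;B_C)-\rho m\big)^+-o(m).$$

*Proof.* Let $C_1,\dots,C_g$ be the parts whose terms are positive. Put $W_j=(C_j,B_{C_j})$ and $W=(W_1,\dots,W_g)$. On $\mathcal E$, every $W_j$ belongs to $\mathcal L$.

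*Step 1: a sparse sample of $\mathcal L$ says little about $V$.* Using fresh randomness, form $A\subseteq\mathcal L$ by keeping each entry $w=(C,z)$ independently with probability
$$p_w=m^{1-4|C|}.$$
Then $\mathbb E|A|\le2^kK/m^2$. There are $e^{O(m)}$ possible entries, so $H(A)=O(m+K/m)=o(K)$. By (9),
$$I'(V;A)\le\frac{I(V;A)+\log2}\eta=o(m).\tag{12}$$
Under $\mathbb P'$, the law of $A$ given $(\mathbf X,\hat{\mathbf X},U)$ is unchanged, and it depends only on $M$.

*Step 2: other clusters can be hidden in the sample.* Let $A_j=A\cup\{W_1,\dots,W_j\}$, with $A_0=A$. We claim that
$$H'(W_j|A_{j-1})\ge H'(W_j|A)-o(m).\tag{13}$$

Work under $\mathbb P'$ and condition on $(M,W_j)$. The set $\Gamma=\{W_1,\dots,W_{j-1}\}$ is then independent of $A$. Write $p(\Gamma)=\prod_{w\in\Gamma}p_w$. The likelihood ratio of $A\cup\Gamma$ with respect to $A$, evaluated at a set $\alpha$, is
$$\mathbb E_\Gamma\big[\mathbf 1\{\Gamma\subseteq\alpha\}/p(\Gamma)\big].$$
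Its second moment under the law of $A$ is $\mathbb E[1/p(\Gamma\cap\tilde\Gamma)]$, where $\tilde\Gamma$ is an independent copy of $\Gamma$. The $\chi^2$-divergence between the two laws therefore satisfies
$$\chi^2\le\sum_{\emptyset\ne T\subseteq[j-1]}\ \max_{w_T}\mathbb P'(W_T=w_T|M,W_j)\prod_{i\in T}m^{4|C_i|-1}.\tag{14}$$

Consider a value $w_T$ of positive conditional probability. For these values, $C_j$ is a cluster, while $C_j\cup\bigcup_{i\in T}C_i$ is not. Dividing the two inequalities given by (11),
$$\mathbb P(W_T=w_T|M,W_j)\le\prod_{i\in T}m^{-4|C_i|}.$$
Passing from $\mathbb P$ to $\mathbb P'$ costs a factor of at most $1/\mathbb P(\mathcal E|M,W_j)$. Thus (14) gives
$$\chi^2\le\frac{2^k}{m\,\mathbb P(\mathcal E|M,W_j)},\qquad\text{and so}\qquad \mathbb E'[\chi^2]\le\frac{2^k}{m\eta}.$$

It follows that the laws of $(W_j,A_{j-1})$ and $(W_j,A)$ under $\mathbb P'$ are within $\epsilon=O(m^{-1/2})$ in total variation. Couple them to agree with probability at least $1-\epsilon$, and condition on whether they agree. This shows that the two conditional entropies differ by at most $\log2+\epsilon km\log|\hat{\mathcal X}|$, which proves (13).

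*Step 3: a product formula.* We have
$$\mathbb P'(A=\alpha|M)=\mathbf 1\{\alpha\subseteq\mathcal L\}\prod_{w\in\alpha}\frac{p_w}{1-p_w}\prod_{w\in\mathcal L}(1-p_w).$$
The first product does not depend on $M$. By Bayes' rule, conditioning on $\{A=\alpha,\ w\in\mathcal L\}$ therefore gives the same law of $M$ as conditioning on $\{A=\alpha\cup\{w\}\}$. With $f(w|\alpha)=\mathbb P'(w\in\mathcal L|A=\alpha)$, this yields
$$\mathbb P'(w_1,\dots,w_g\in\mathcal L\mid A=\alpha)=\prod_{j=1}^gf\big(w_j\,\big|\,\alpha\cup\{w_1,\dots,w_{j-1}\}\big).\tag{15}$$

Given $W=(w_1,\dots,w_g)$ and $A=\alpha$, the law of $M$ is supported on the event in (15). Its relative entropy with respect to the law of $M$ given $A=\alpha$ is thus at least minus the logarithm of (15). Averaging,
$$I'(W;M|A)\ge\sum_j\mathbb E'\big[-\log f(W_j|A_{j-1})\big].$$

The sum of $f(w|\alpha)$ over entries with label $C_j$ is at most $Km^{4k}=e^{\rho m+o(m)}$. Gibbs' inequality and (13) now give
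$$I'(W;M|A)\ge\sum_j\big(H'(W_j|A)-\rho m\big)-o(m).\tag{16}$$

*Step 4: conclusion.* Since $V-M-A$ is a Markov chain under $\mathbb P'$,
$$\begin{aligned}I'(V;M)&\ge I'(V;M|A)\\&\ge I'(W;M|A)-H'(W|V,A)\\&\ge\sum_j\big(I'(V;W_j|A)-\rho m\big)-o(m).\end{aligned}$$
The last line uses (16) and $H'(W|V,A)\le\sum_jH'(W_j|V,A)$. Finally, $I'(V;W_j|A)\ge I'(V;W_j)-I'(V;A)$, and (12) completes the proof. ∎

#### 3) The cost of a boundary

Take $a$ and $\mu$ from (5), and let $-\nu\le0$ be a subgradient of $F$ at $\rho$. Put $\mu_b=\mu+\nu/b$.

**Lemma IV.6.** *For every nonempty $C\subseteq[k]$ and all $r_1,\dots,r_L\ge0$,*
$$\sum_{i\in C}\frac1b\sum_{t=i}^{i+b-1}\big(a-F(r_t)\big)\le\mu_b\Big(\sum_{t=1}^Lr_t-b\rho\Big)^+.$$

*Proof.* By (5), $a-F(r)\le\min\{\nu(r-\rho),\mu r\}$. If $\nu=0$, we are done. Otherwise let $\tau=\lfloor b\mu/\nu\rfloor+1$, so that $\mu\le\nu\tau/b\le\mu_b$.

Let $\kappa_t$ be the number of intervals $[i,i+b-1]$, $i\in C$, that contain $t$. Then $\sum_t\kappa_t=b|C|$ and $\kappa_t\le\kappa:=\min\{|C|,b\}$. It suffices to show that
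$$\sum_t\kappa_t\min\{r_t-\rho,\ \tau r_t/b\}\le\tau\Big(\sum_tr_t-b\rho\Big)^+.\tag{17}$$

Suppose first that $\kappa\le\tau$. The left side of (17) is at most
$$\kappa\sum_tr_t-b|C|\rho\le\kappa\Big(\sum_tr_t-b\rho\Big),$$
and (17) follows.

Now suppose that $\kappa>\tau$. List $C$ as $i_1<i_2<\cdots$. The intervals that contain a given $t$ are consecutive in this list. Hence $(\kappa_t-\tau)^+$ counts the $j$ for which the intervals starting at $i_j$ and $i_{j+\tau}$ both contain $t$. There are $|C|-\tau$ such pairs of intervals, and each pair shares at most $b-\tau$ points. Thus
$$\sum_t(\kappa_t-\tau)^+\le(|C|-\tau)(b-\tau).\tag{18}$$
This is Pollard's inequality [14] in the case where one summand is an interval.

Write $\kappa_t=u_t+v_t$, where $v_t=\frac b{b-\tau}(\kappa_t-\tau)^+$. Both terms are nonnegative because $\kappa_t\le b$. Also $u_t+v_t\tau/b=\min\{\kappa_t,\tau\}$. The $t$-th term on the left of (17) is therefore at most
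$$u_t(r_t-\rho)+v_t\tau r_t/b\le\tau r_t-\rho u_t .$$
By (18), $\sum_tu_t\ge b|C|-b(|C|-\tau)=b\tau$. Summing over $t$ gives (17). ∎

#### 4) Combining the bounds

We also need to know that conditioning on $\mathcal E$ does not make the source easier to compress. This is a form of the strong converse (cf. [16]), and a proof is in the Appendix.

**Lemma IV.7.** *Let $\xi$ have the law of $X_1^t$, and let $\hat\xi$ be any $\hat{\mathcal X}^t$-valued random variable. Conditionally on any event of probability at least $\eta$, as $t\to\infty$,*
$$H'(\xi)=th+o(t),\qquad \mathbb E'[c_t(\xi,\hat\xi)]\ge F\big(I'(\xi;\hat\xi)/t\big)-o(1),$$
*uniformly in $\hat\xi$ and in the event.*

*Proof of Theorem IV.3.* Take $\mathcal E=\{\mathcal P=\mathsf P\}$, and suppose that it has probability at least $\eta$. For $C\in\mathsf P$, set $r_t=I'(V_t;B_C)/s$. By the first part of Lemma IV.7,
$$s\sum_tr_t\le I'(V;B_C)+\sum_tH'(V_t)-H'(V)=I'(V;B_C)+o(m).$$

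For $i\in C$, the portion of $B_i$ aligned with the cell $V_t$ is a function of $B_C$. The second part of Lemma IV.7 therefore gives
$$\mathbb E'[c_m(S_i,B_i)]\ge\frac1b\sum_{t=i}^{i+b-1}F(r_t)-o(1).$$
Apply Lemma IV.6 to each $C\in\mathsf P$, and then Lemma IV.5:
$$\begin{aligned}\sum_{i=1}^k\big(a-\mathbb E'[c_m(S_i,B_i)]\big)&\le\frac{\mu_b}s\sum_{C\in\mathsf P}\big(I'(V;B_C)-\rho m\big)^++o(1)\\&\le\frac{\mu_b}sI'(V;M)+o(1).\end{aligned}$$

We now average over $\mathcal P$. The value $*$ and the partitions of probability below $\eta$ have total probability at most $k^k\eta+7k/m$. On these, the left side is at most $k$. Moreover, $I(V;M|\mathcal P)\le I(V;M)+\log(k^k+1)$. Using (7) and (8), and dividing by $k$,
$$a-\mathbb E[D_0]\le\Big(\mu+\frac\nu b\Big)\frac{k+b-1}k\,R+k^k\eta+o(1).$$
Let $m\to\infty$, $\eta\to0$, $k\to\infty$ and $b\to\infty$, in that order. By (5),
$$\liminf_m\mathbb E[D_0]\ge a-\mu R=F_\rho(R).\qquad∎$$

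### C. Sandwich Argument for Real-Valued Sources

*Proof of the Corollary.* Fix $\epsilon>0$. Choose a finite-valued scalar quantization $X_n^\circ$ of $X_n$ with $\mathbb E[(X_0-X_0^\circ)^2]\le\epsilon^2$. The process $\mathbf X^\circ$ is stationary and ergodic.

As its reconstruction alphabet, take a finite $\epsilon$-net of an interval containing its values. Let $F^\circ$ be the resulting distortion-rate function. The results above apply to $\mathbf X^\circ$ after rescaling the cost.

Let $\psi$ clip a real number to this interval and round it to the net. For every value $x^\circ$ of the quantizer,
$$|x^\circ-\psi(\hat x)|\le|x-\hat x|+|x-x^\circ|+\epsilon .$$
By Minkowski's inequality, passing from $(\mathbf X,\hat{\mathbf X})$ to $(\mathbf X^\circ,\psi(\hat{\mathbf X}))$ increases the square root of the expected distortion by at most $2\epsilon$. This holds for ordinary squared error, and also for (2), by keeping the same coupling. The passage preserves stationarity and does not increase mutual information.

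Conversely, a code or test channel for $\mathbf X^\circ$ is also one for $\mathbf X$. It has the same rate, and its root distortion is larger by at most $\epsilon$.

Thus $|\sqrt{F^\circ}-\sqrt F|\le2\epsilon$, and Theorems IV.2 and IV.3 give
$$\sqrt{F^\circ_\rho(R)}-2\epsilon\le\liminf_m\sqrt{\Delta_{m,\sigma}(R)}\le\limsup_m\sqrt{\Delta_{m,\sigma}(R)}\le\sqrt{F^\circ_\rho(R)}+\epsilon .$$
Since $F$ is bounded, $F^\circ\to F$ uniformly as $\epsilon\to0$. Hence $F_\rho^\circ(R)\to F_\rho(R)$. ∎

## Appendix: Remaining Proofs

*Proof of Lemma IV.7.* Let $P$ and $P'$ be the unconditional and conditional laws of $\xi$, so that $P'\le P/\eta$. Then
$$H'(\xi)=\mathbb E'[-\log P(\xi)]-D_{\rm KL}(P'\|P),$$
and the divergence lies in $[0,\log(1/\eta)]$. By the Shannon–McMillan theorem, $-\frac1t\log P(\xi)\to h$ in $L^1(P)$, and hence in $L^1(P')$. This proves the first claim.

Suppose the second claim fails. Then, along some sequence,
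$$I'(\xi;\hat\xi)/t\to r\qquad\text{and}\qquad\mathbb E'[c_t(\xi,\hat\xi)]\to d<F(r).$$
Fix $\ell$. Under the conditional law, let $(\zeta,\hat\zeta)$ be the length-$\ell$ subwords of $(\xi,\hat\xi)$ at a common, uniformly random position. Tile the words by blocks of length $\ell$, and average over the $\ell$ offsets. Subadditivity and concavity of conditional entropy give
$$H'(\xi|\hat\xi)\le\frac t\ell H(\zeta|\hat\zeta)+2\ell\log|\mathcal X|.$$

By the $L^1$ ergodic theorem and $P'\le P/\eta$, the law of $\zeta$ tends to that of $X_1^\ell$. Any limit of the laws of $(\zeta,\hat\zeta)$ is thus a test channel for $X_1^\ell$. It has cost $d$ and mutual information at most $H_\ell-\ell(h-r)$. Hence $d\ge F(r+H_\ell/\ell-h)$. Letting $\ell\to\infty$ gives $d\ge F(r)$, a contradiction. ∎

*Proof of Theorem III.2.* For achievability, fix $\rho<r<R+\rho$. Quantize each patch using $G\le e^{mr}$ codewords, with expected cost at most $F(r)+o(1)$. For each block of $n=\lfloor\sigma/m\rfloor$ patches, transmit the multiset of codewords. The decoder lists them in a fixed order.

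There are $\binom{G+n-1}{n}\le(e+eG/n)^n$ multisets, so the rate is at most $r-\rho+o(1)<R$. The coupling in Lemma IV.1 bounds the distortion by $F(r)+n/\sigma+o(1)$. Now let $r\to R+\rho$.

For the converse, shift the block boundaries by a uniform multiple of $m$. The patch processes are then jointly stationary, with information rate at most $mR$, and $\{Z_n\}$ has entropy rate $mh$. The proof of (10) did not use ergodicity. Applied to the patch processes, it gives
$$I(Z_0;\hat Z_{-2K}^{2K})\le mR+H_m-mh .$$
Let $B$ be the best match to $Z_0$ among these $4K+1$ patches. Then
$$I(Z_0;B)\le mR+H_m-mh+\log(4K+1)=m(R+\rho)+o(m).$$
As in (7),
$$\mathbb E[D_0]+2e^{-m}\ge\mathbb E[c_m(Z_0,B)]\ge F(R+\rho+o(1)).\qquad∎$$

*Proof of Theorem III.3.* The proofs of Lemmas IV.1, IV.4 and IV.5 use only that the patch cost lies in $[0,1]$, so these lemmas apply here.

Suppose $\rho>h$, and fix $h<r_0<\rho$. There is a set $\mathcal T$ of at most $e^{mr_0}$ words with $\mathbb P(Z_0\in\mathcal T)\to1$. For each block of length $N=\lfloor\sigma/m\rfloor$, transmit the counts of the words of $\mathcal T$, and output a string of length $N$ with these counts. The rate vanishes. By Lemma IV.1, the distortion is at most
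$$\mathbb P(Z_0\notin\mathcal T)+m/N+N/\sigma\to0 .$$

Suppose $\rho<h$, and fix $0<\theta<\min\{1,R/h\}$. As $N\to\infty$, rate $R$ suffices to reproduce the first $\lfloor\theta N\rfloor$ symbols of a block exactly, with probability tending to one. The identity coupling shows that the optimal distortion is at most $1-\theta$ for every $m$. It is therefore at most $(1-R/h)^+$.

For the converse, choose $b$ with $(b-1)h\ge b\rho$. Let $\mathcal G=\{i:B_i=S_i\}$, and consider an event $\mathcal E=\{\mathcal P=\mathsf P,\ \mathcal G=\mathsf G\}$ of probability at least $\eta$.

If $C\in\mathsf P$ meets $\mathsf G$, then on $\mathcal E$ the tuple $B_C$ determines at least $|C\cap\mathsf G|+b-1$ cells. Apply the first part of Lemma IV.7 to $V$ and to each of the remaining cells:
$$I'(V;B_C)\ge(|C\cap\mathsf G|+b-1)sh-o(m)\ge|C\cap\mathsf G|\,sh+\rho m-o(m).$$
Lemma IV.5 then gives $I'(V;M)\ge|\mathsf G|sh-o(m)$.

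Average over $(\mathcal P,\mathcal G)$ as in the proof of Theorem IV.3. By (7), $\mathbb E|\mathcal G|\ge k(1-\mathbb E[D_0])-o(1)$. Together with (8), this yields
$$(1-\mathbb E[D_0])\,h\le\frac{k+b-1}k\,R+(2k)^k\eta h+o(1).$$
Letting $m\to\infty$, $\eta\to0$ and $k\to\infty$ shows that $\liminf_m\mathbb E[D_0]\ge1-R/h$. ∎
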